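# Connectivity versus Entropy for the Network as a Whole

Claude

*Autonomous unpublished manuscript*

How many patterns can an environment contain before a network of locally learning neurons ceases to recognize them? For one neuron that sees $K$ of the $N$ bits of each pattern, Abu-Mostafa found the answer to be about $2^K$. We answer the question for an optimally wired network of $M$ neurons with an unrestricted read-out, where each neuron is trained on its own $m$ samples from a random set of $h=2^{\beta N}$ patterns, $0<\beta<1$. If $M\to\infty$ at most polynomially in $N$ and $Mm/h\to\infty$, the threshold is
$$h\asymp M\,2^K\log\bigl(1+\min\{m/h,\,M\}\bigr).$$
For $N$ fully trained neurons, this fixes the critical connectivity at $\log h-\log N-\log\log N$ to within a bounded number of synapses. For networks of up to exponential size, with $K$ proportional to $N$, we find the exact critical exponent of $h$.

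## 1 Introduction

A neuron that learns locally sees only a fragment of each training pattern. Abu-Mostafa [1] showed what this costs. If a neuron sees $\alpha N$ bits and the environment is a random set of $2^{\beta N}$ patterns, then the frequency tables produced by two environments are almost disjoint when $\alpha>\beta$ and almost equal when $\alpha<\beta$. He later allowed more general input features [2].

The theorem of [1] concerns one neuron with unlimited training, and it resolves the connectivity to within $o(N)$ synapses. However, a network has many neurons, and differences that are negligible in each table may become decisive when the tables are combined. We therefore apply the distinguishability measure of [1] to everything the network has learned, and ask how large the best wiring can make it.

We obtain two results. The first locates the critical connectivity of a network of polynomial size to within an additive constant, as a function of the number of neurons and the length of training. The second covers networks of up to exponential size, and contains the theorem of [1] as the case of one neuron. It shows how far additional neurons can substitute for synapses, and where they stop helping.

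The closest later work is on membership inference, where one decides from published statistics whether a record belongs to a data set. Tests that add up many weak scores were analyzed for one-coordinate frequencies in [3,4]. For Bayesian networks, a normal approximation in [5] puts the transition where the number of records is comparable to the number of parameters. Here such a parameter count gives at most $M2^K$. We show that suitably overlapping tables exceed this count by a factor of order $\log M$, and that no wiring does better. The different problem of reconstructing a set of strings from its projections is studied algorithmically in [6].

Several ideas in the proofs are borrowed. The logarithmic gain has the same origin as in coin weighing [7]. The difficulty here is that the weighings cannot be chosen freely, since a neuron always measures a full family of parallel subcubes. Our entropy argument is in the spirit of polarization over the integers [8], and the wiring uses the tribes of [9]. The passage from small entropy to good prediction adapts the device of revealing side information [10]. The test used in the second theorem is a higher-order form of the correlation test of [4].

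## 2 Formal results

All logarithms are to the base 2. The environment $e$ is drawn uniformly from the $h$-element subsets of $\{0,1\}^N$. Throughout, $h=2^{\beta N}$ with $\beta\to\beta_o\in(0,1)$ as $N\to\infty$.

A *wiring* consists of windows $K_1,\dots,K_M\subseteq\{1,\dots,N\}$ of size at most $K$, chosen without knowledge of $e$. In a *graph wiring*, which is the architecture of [1], $M=N$ and $K_n$ consists of vertex $n$ and its neighbors in an undirected graph.

Let $\nu_n(\mathbf a)$ be the fraction of patterns in $e$ whose restriction to $K_n$ is $\mathbf a$. Neuron $n$ receives $m$ samples from $\nu_n$. Given $e$, all $Mm$ samples are independent, and together they form the *record* $Y$. We also allow $m=\infty$, in which case $Y=(\nu_1,\dots,\nu_M)$.

Let $X$ be a fresh pattern drawn uniformly from $e$. What the network knows about $X$ is the distribution
$$\rho(\mathbf x)=\Pr(X=\mathbf x\mid Y).$$
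Two copies of the network, trained on independent environments, produce $\rho_1$ and $\rho_2$. Define
$$d(\rho_1,\rho_2)=\frac12\sum_{\mathbf x}|\rho_1(\mathbf x)-\rho_2(\mathbf x)|,\qquad D=E\,d(\rho_1,\rho_2),$$
and let $D^*$ be the maximum of $D$ over all wirings.

Suppose that an observer reads both records and must say which of the two equally likely environments produced a fresh pattern. The least possible probability of error is $(1-D)/2$. We place no limit on the observer's computation.

If $M=1$ and $m=\infty$, symmetry shows that $\rho$ is the neuron's table on its window and is uniform on the other bits. In that case $D$ is exactly the expected distinguishability studied in [1].

**Theorem 1.** *Suppose that $M\to\infty$, $M\le N^{O(1)}$ and $Mm/h\to\infty$. Let*
$$\kappa=\frac{h}{M\,2^K\log\bigl(1+\min\{m/h,\,M\}\bigr)}.$$

1. *$D^*\to1$ if, and only if, $\kappa\to0$.*
2. *$D^*\to0$ if, and only if, $\kappa\to\infty$.*

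*For $M=N$, both statements remain true when the maximum is restricted to graph wirings.*

Thus $N$ neurons have critical connectivity $\log h-\log N$ when $m=h$. The critical value falls to $\log h-\log N-\log\log N$ at $m=Nh$, and further training changes it only by a bounded amount.

The formula can be explained by counting bits. Suppose that $h=2^{K+t}$. Each count $h\nu_n(\mathbf a)$ fluctuates by about $2^{t/2}$, so it carries about $t/2$ bits. Recognition requires at least a fixed number of bits per pattern. This forces $2^t=O(Mt)$, that is, $2^t=O(M\log M)$. With finite training, sampling noise leaves at most about $\frac12\log(1+m/h)$ bits per count.

The harder task is to make the low-order bits useful. We put all windows inside the same $K+t$ coordinates, so that the tables are different sums of one array of small integers. A layered choice of windows then extracts almost all the entropy of that array.

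For the second result, let $\mathcal H$ be the binary entropy function.

**Theorem 2.** *Let $K=\alpha N$, $M=2^{\mu N}$ and $m=2^{\gamma N}$, where $\alpha\to\alpha_o\in(0,1)$, $\mu\to\mu_o\in[0,\infty)$ and $\gamma\to\gamma_o\in[0,\infty]$. Let*
$$\beta^*=\max_{0\le\tau\le1}\min\left\{\mathcal H(\alpha_o\tau),\ \ \mu_o+\alpha_o\mathcal H(\tau),\ \ \frac{\mu_o+\gamma_o+\alpha_o\mathcal H(\tau)}2,\ \ \mu_o+\gamma_o\right\}.$$

1. *If $\beta_o<\beta^*$, then $D^*\to1$. It suffices to threshold a sum of scores computed locally by the neurons.*
2. *If $\beta_o>\beta^*$, then $D^*\to0$.*

Consider $m=\infty$. When $\mu_o=0$ we get $\beta^*=\alpha_o$, which extends the theorem of [1] to networks of any subexponential size. The threshold then rises as $\alpha_o+\mu_o$ until $\mu_o=\mathcal H(\alpha_o/2)-\alpha_o$. Beyond that point the windows necessarily repeat one another's information, and the threshold eventually saturates at $\mathcal H(\min\{\alpha_o,1/2\})$.

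For example, take $\beta_o=1/2$. A subexponential network fails whenever $\alpha_o<1/2$. A large enough network succeeds with $\alpha_o=0.12$, and no network succeeds with $\alpha_o=0.11$.

## APPENDIX

We first collect some basic properties, then construct the wiring, and finally prove the two theorems. We write
$$s=m/h,\qquad \sigma=\min\{s,M\},\qquad \Lambda=\log(1+\sigma),\qquad p=h2^{-N}.$$
Entropy and mutual information are denoted by $H$ and $I$. The Walsh functions are $\chi_T(\mathbf x)=(-1)^{\sum_{i\in T}x_i}$.

### Basic properties

We use the following standard facts.

- A nonnegative integer variable of mean $x$ has entropy at most $\phi(x)=(1+x)\log(1+x)-x\log x$. This function is increasing, tends to $0$ with $x$, and is at most $\log(3+3x)$.
- The variance bound and the Chernoff bounds for a sum sampled with replacement remain valid without replacement [11].
- The distance $d$ is at most the square root of the relative entropy (Pinsker's inequality).

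If $\xi$ has second moment at most $v$ under each of two distributions $P$ and $Q$, the Cauchy–Schwarz inequality gives
$$|E_P\xi-E_Q\xi|\le2\sqrt{v\,d(P,Q)}.\tag{1}$$

Let $G\subseteq\{0,1\}^N$ be chosen using $Y$ and independent randomness, and let $X'$ be an independent uniform point of the cube. Evaluate $\rho_1-\rho_2$ on the set chosen by the first network. Since $E\rho_2$ is uniform, we obtain
$$D\ge\Pr(X\in G)-\Pr(X'\in G).\tag{2}$$

**Lemma 1.** *Let $I_0=I(X;Y)$. For every wiring,*
$$I_0\le\frac{I(e;Y)}h+\log\frac1{1-p},\qquad D\le2\sqrt{I_0},\qquad D\le1-2^{-2I_0-4}.$$

**Proof.** List the elements of $e$ in random order. The list has entropy at least $h\log(2^N-h)$, and its entropy given $Y$ is at most $hH(X|Y)=h(N-I_0)$. The difference between these two entropies is $I(e;Y)$, which gives the first bound.

The quantity $I_0$ is the expected relative entropy of $\rho$ with respect to the uniform distribution. Pinsker's inequality, the triangle inequality and Jensen's inequality give the second bound.

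Since $-y\log y\le1$, the positive part of $\log(2^N\rho(X))$ has mean at most $I_0+1$. Put $\Theta=2^{2I_0+2}$, and obtain $\rho'$ from $\rho$ by setting all values above $\Theta2^{-N}$ to zero. By Markov's inequality, $\sum_{\mathbf x}E\rho'(\mathbf x)\ge1/2$. Since $\min\{\rho_1,\rho_2\}\ge2^N\rho_1'\rho_2'/\Theta$,
$$1-D=E\sum_{\mathbf x}\min\{\rho_1(\mathbf x),\rho_2(\mathbf x)\}\ge\frac{2^N}{\Theta}\sum_{\mathbf x}\bigl(E\rho'(\mathbf x)\bigr)^2\ge\frac1{4\Theta}.\qquad\blacksquare$$

When bounding $I(e;Y)$ from above, we may enlarge all windows to size exactly $K$.

**Lemma 2.** *Let $m<\infty$, and let $R$ be a function of $e$. For each $n$, let $Q_n\ge0$ be a table that is determined by $R$ and is positive wherever $\nu_n$ is positive. Then, with $0/0=0$,*
$$I(e;Y)\le H(R)+2m\sum_{n=1}^M E\sum_{\mathbf a}\frac{(\nu_n(\mathbf a)-Q_n(\mathbf a))^2}{Q_n(\mathbf a)}.$$

**Proof.** We have $I(e;Y)\le H(R)+I(e;Y|R)$. The samples are independent given $e$, so the last term is at most the sum of the corresponding terms for single samples. Each of these is at most the expected relative entropy of $\nu_n$ with respect to the normalized $Q_n$. In natural units, the inequality $\ln y\le y-1$ bounds this relative entropy as follows:
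$$\sum\nu_n\ln\frac{\nu_n}{Q_n}+\ln\sum Q_n\le\sum\frac{\nu_n^2}{Q_n}-2+\sum Q_n=\sum\frac{(\nu_n-Q_n)^2}{Q_n}.$$
Finally, $1/\ln2<2$. $\blacksquare$

**Lemma 3.** *Let $(\xi_i,V_i)$, $1\le i\le q$, be independent copies of $(\xi,V)$. Suppose that $\xi$ is Poisson with mean at most $\lambda_2$ and that $H(\xi|V)\ge\delta>0$. For $q\ge q_0(\delta,\lambda_2)$,*
$$H(\xi_1+\dots+\xi_q\mid V_1,\dots,V_q)\ge\tfrac13\log q.$$

**Proof.** Let $u(V)=1-\max_j\Pr(\xi=j|V)$ and $\bar u=Eu(V)$. Let $\zeta$ be the indicator that the best guess of $\xi$ from $V$ is wrong, so that $E\zeta=\bar u$. The variables $V$, $\zeta$ and $\zeta\xi$ determine $\xi$. Hence
$$\delta\le H(\zeta)+H(\zeta\xi)\le\phi(\bar u)+\phi\Bigl(\sqrt{(\lambda_2+\lambda_2^2)\bar u}\Bigr).$$
It follows that $\bar u$ is at least a positive constant depending only on $\delta$ and $\lambda_2$.

The Kolmogorov–Rogozin inequality [12] states that if independent integer variables have largest point probabilities $1-u_i$, then their sum has largest point probability at most $C(\sum u_i)^{-1/2}$, where $C$ is an absolute constant. Apply it given $V_1,\dots,V_q$. By Chebyshev's inequality, $\sum u(V_i)\ge q\bar u/2$ with probability at least $1-4/(q\bar u)$. On that event the conditional distribution of the sum has entropy at least $\frac12\log(q\bar u/2)-\log C$. Averaging proves the lemma. $\blacksquare$

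### The wiring

We first work in an *array model of load $\lambda$*. The unknowns $A(z)$, $z\in\{0,1\}^b$, are independent Poisson variables of mean $\lambda$. Each neuron has a *blind set* of coordinates. Fixing the other coordinates in all possible ways partitions $\{0,1\}^b$ into subcubes. For each subcube, the neuron observes a Poisson variable whose mean is $\sigma/2$ times the sum of $A$ on that subcube. All observations are independent given $A$.

A *rule* uses the observations, and possibly independent randomness, to accept some of the cells $z$. Its *advantage* is
$$2^{-b}\sum_zE\left[\left(\frac{A(z)}\lambda-1\right)\mathbf 1(z\text{ is accepted})\right].$$

For a Poisson variable $\xi$ of mean $\lambda$, put $\psi(\lambda)=E|\xi-\lambda|/(2\lambda)$. A telescoping sum shows that $\psi(\lambda)=\Pr(\xi=\lfloor\lambda\rfloor)$, which is the largest point probability of $\xi$. Thus $\psi$ is nonincreasing, and
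$$\psi(\lambda)=\exp(-\lambda)\quad(\lambda<1),\qquad\psi(\lambda)\ge\frac3{20\sqrt\lambda}\quad(\lambda\ge1).\tag{3}$$
The last bound holds because Chebyshev's inequality puts mass at least $3/4$ on at most $5\sqrt\lambda$ integers.

Small conditional entropy of an array need not make its entries predictable, since the few remaining candidates could be far apart. The next lemma overcomes this by halving the load.

**Lemma 4.** *Suppose that at load $2\lambda$ the entropy of the array given the observations is at most $\eta2^b$. Then at load $\lambda$ the same neurons admit a rule with advantage at least*
$$\psi(2\lambda)-\eta^{1/4}/\sqrt\lambda.\tag{4}$$

**Proof.** Let $(A,Y)$ be the array and the observations at load $\lambda$. The rule generates an independent copy $(A^\circ,Y^\circ)$. Then $A'=A+A^\circ$ and $Y'=Y+Y^\circ$ follow the model of load $2\lambda$. Given $(A',Y')$, the entries $A^\circ(z)$ are independent binomial variables with parameters $A'(z)$ and $1/2$.

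Order the cells, and let $V_z$ consist of $Y'$ and the entries of $A^\circ$ preceding $z$. The rule knows $V_z$. Given $(A',V_z)$, both $A^\circ(z)$ and $A(z)=A'(z)-A^\circ(z)$ have the binomial distribution just described. Therefore
$$\eta_z:=I(A(z);A'(z)\mid V_z)=I(A^\circ(z);A'\mid V_z).$$
By the chain rule,
$$\sum_z\eta_z=I(A^\circ;A'\mid Y')\le H(A'|Y')\le\eta2^b.$$

Put $\hat A(z)=E(A(z)|V_z)$. In the triple $(A(z),A'(z),V_z)$, replace $A(z)$ by a fresh draw from its distribution given $V_z$. The relative entropy of the old joint distribution with respect to the new one is $\eta_z$, so their distance is at most $\sqrt{\eta_z}$. Apply (1) to
$$(A(z)-\lambda)\,\mathrm{sgn}\bigl(A'(z)/2-\hat A(z)\bigr),$$
whose second moment is at most $\lambda$ under both distributions. The difference of the two expectations is
$$E\bigl|A'(z)/2-\hat A(z)\bigr|\le2\sqrt\lambda\,\eta_z^{1/4}.$$

Accept $z$ when $\hat A(z)>\lambda$. The contribution of $z$ to the advantage, before averaging, is
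$$\frac{E|\hat A(z)-\lambda|}{2\lambda}\ge\frac{E|A'(z)-2\lambda|}{4\lambda}-\frac{\eta_z^{1/4}}{\sqrt\lambda}.$$
The first term on the right is $\psi(2\lambda)$. Averaging over $z$ and using concavity gives (4). $\blacksquare$

**Lemma 5.** *Assume the hypotheses of Theorem 1, along a sequence of $N$ on which $\sigma$ is bounded or tends to infinity. Fix $\lambda_1>0$ and $0<\eta<1$. There is a constant $C_1$ such that, for all large $N$ and all $\lambda\in(\lambda_1/2,\lambda_1]$, some array model of load $\lambda$ has the following properties:*

- *it has $b=o(N)$ coordinates and at most $M$ neurons;*
- *all blind sets have the same size $t$, and $2^t\ge M\Lambda/C_1$;*
- *some rule has advantage at least (4).*

*For fixed $\eta$, we have $C_1=o(\lambda_1)$ as $\lambda_1\to\infty$.*

**Proof.** Fix an integer $k\ge3$ with $M^{3/k}\le N$ for large $N$. We shall choose a constant $\epsilon\in(0,1)$ and two powers of two, $q$ and $w$. Put $c=\lceil\ln(k/\epsilon)\rceil$.

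A *layer* uses a *base* of $\log q$ coordinates and $k$ *parts*. Each part consists of $cw$ *groups* of $\log w$ coordinates. The base and all the groups are disjoint. For every choice of one group from each part, the layer has a neuron that is blind to the chosen groups and to the base. There are $(cw)^k$ such neurons, and $2^t=qw^k$.

Let $Z$ be the array obtained by summing $A$ over the base coordinates. It has $F=2^b/q$ independent Poisson entries, whose common mean $v$ is $q$ times the load. Consider its orthonormal Walsh coefficients
$$F^{-1/2}\sum_y(Z(y)-v)\chi_T(y).$$
Call $T$ *visible* if each part contains a group disjoint from $T$. The fraction of sets that are not visible is at most $k(1-1/w)^{cw}\le\epsilon$.

If $T$ is visible, $\chi_T$ is constant on the subcubes of some neuron in the layer. Multiplying that neuron's observations by $2/\sigma$ gives unbiased estimates of its subcube sums. These yield an unbiased estimate of the coefficient with mean square error $2v/\sigma$. If $T$ is not visible, we estimate its coefficient by $0$, with mean square error $v$.

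*Case 1: $\sigma\le\sigma_0$ for a constant $\sigma_0$.* Take $q=1$, so that $Z=A$, and take $\epsilon=\sqrt\eta/2$. Use one layer, with $J=\lceil2/(\epsilon\sigma)\rceil$ copies of each neuron. Let $w$ be the largest power of two with $J(cw)^k\le M$. Since $M\sigma\to\infty$, we have $w\to\infty$. Also $b=O(M^{1/k}\log M)=o(N)$, and
$$2^t\ge\frac M{J(2c)^k}\ge\frac{M\sigma}{(\sigma_0+2/\epsilon)(2c)^k}.$$
Since $\sigma\ge\Lambda/2$, this gives a constant $C_1$ independent of $\lambda_1$.

Averaging over the copies reduces the error of each visible coefficient to at most $\epsilon\lambda$. By Parseval's identity, we obtain an estimate $\hat A$ with mean square error at most $2\epsilon\lambda$ per cell on average. Accept $z$ when $\hat A(z)>\lambda$. At every cell,
$$(A-\lambda)\mathbf 1(\hat A>\lambda)\ge(A-\lambda)_+-|A-\hat A|.$$
The advantage is therefore at least $\psi(\lambda)-\sqrt{2\epsilon/\lambda}$, which is at least (4).

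*Case 2: $\sigma\to\infty$.* Let $q$ be the largest power of two not exceeding $\sigma^{1/k}$, and put
$$g=\log(3+6\lambda_1),\qquad\epsilon=\frac\eta{6g},\qquad L=\left\lceil\frac{4gq}{\epsilon\log q}\right\rceil.$$
Use $L$ layers on disjoint sets of coordinates, with $w$ the largest power of two such that $L(cw)^k\le M$. Since $L=O(M^{1/k})$, we have $w\to\infty$. The total number of coordinates is
$$b=L(\log q+kcw\log w)=O(M^{2/k}\log M)=o(N).$$
For large $N$ we have $\log q\ge\Lambda/(2k)$, and so
$$2^t\ge\frac{qM}{L(2c)^k}\ge\frac{M\Lambda}{C_1},\qquad C_1=\frac{16kg(2c)^k}\epsilon.$$
For fixed $\eta$ and $\lambda_1\to\infty$, this constant is $O((\log\lambda_1)^2(\log\log\lambda_1)^k)=o(\lambda_1)$.

It remains to check the hypothesis of Lemma 4, so we now work at load $2\lambda$. Let $Y_j$ denote the observations of layer $j$, and put
$$\theta_j=2^{-b}H(A\mid Y_1,\dots,Y_j).$$
This sequence is nonincreasing, and $\theta_0\le g$. Suppose that $\theta_{j-1}\ge\eta$, and let $Z$ be the summed array of layer $j$.

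Fixing the base coordinates of layer $j$ cuts $A$ into $q$ slices $A_1,\dots,A_q$, whose sum is $Z$. No neuron of an earlier layer is blind to these coordinates. Hence the earlier observations $Y_{<j}$ split into portions $W_1,\dots,W_q$ such that the pairs $(A_l,W_l)$ are independent and identically distributed.

Order the $F$ positions in a slice, and let $A_l(<i)$ denote the entries before position $i$. The numbers
$$H_i=H\bigl(A_1(i)\mid A_1(<i),W_1\bigr)$$
are at most $g$, and they add up to $F\theta_{j-1}\ge F\eta$. So at least $F\eta/(2g)$ of them are at least $\eta/2$. The chain rule and Lemma 3 give, for large $N$,
$$H(Z|Y_{<j})\ge\sum_iH\Bigl(\sum_lA_l(i)\Bigm|(A_l(<i),W_l)_{l\le q}\Bigr)\ge\frac{F\eta}{2g}\cdot\frac{\log q}3=\epsilon F\log q.\tag{5}$$

Next we bound $H(Z|Y_j)$ from above. Add an independent uniform variable on $[-\frac12,\frac12]$ to each entry of $Z$. The conditional differential entropy of the result equals $H(Z|Y_j)$. It is unchanged by passing to the orthonormal Walsh coefficients and subtracting their estimates.

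Here $v=2\lambda q$ and $q\le\sigma$. Thus the residual has second moment at most $4\lambda_1+1$ in each visible direction, and at most $q(4\lambda_1+1)$ in each other direction. A real variable with second moment $x$ has differential entropy at most $\frac12\log(18x)$. Subadditivity now gives
$$H(Z|Y_j)\le\frac F2\log(72\lambda_1+18)+\frac{\epsilon F}2\log q.\tag{6}$$

Since $Z$ is a function of $A$, (5) and (6) imply, for large $N$ and uniformly in $j$,
$$2^b(\theta_{j-1}-\theta_j)=I(A;Y_j|Y_{<j})\ge H(Z|Y_{<j})-H(Z|Y_j)\ge\frac{\epsilon F}3\log q.$$
If $\theta_L\ge\eta$, this applies to every layer. Then
$$\theta_0-\theta_L\ge\frac{L\epsilon\log q}{3q}\ge\frac{4g}3,$$
which contradicts $\theta_0\le g$. Hence $\theta_L<\eta$, and Lemma 4 completes the proof. $\blacksquare$

### Proof of Theorem 1

*Upper bounds on $D^*$.* We claim that every wiring satisfies
$$I(e;Y)\le C\,M2^K\Lambda\log(2+\kappa)\tag{7}$$
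for an absolute constant $C$. Each count $h\nu_n(\mathbf a)$ has mean $\bar n=h2^{-K}$ and variance at most $\bar n$. There are three ranges of $s$.

If $s\le1$, apply Lemma 2 with constant $R$ and $Q_n=2^{-K}$. This gives $I(e;Y)\le2M2^Ks\le2M2^K\Lambda$.

If $1<s\le M$, let $R$ list the integers $R_n(\mathbf a)=\lceil\sqrt{m\nu_n(\mathbf a)}\rceil$, and take $Q_n=R_n^2/m$. At each entry,
$$\frac{(\nu_n-Q_n)^2}{Q_n}\le4\bigl(\sqrt{Q_n}-\sqrt{\nu_n}\bigr)^2\le\frac4m.$$
Moreover,
$$E\bigl|R_n(\mathbf a)-\lceil\sqrt{s\bar n}\rceil\bigr|\le1+\sqrt s\;\frac{E|h\nu_n(\mathbf a)-\bar n|}{\sqrt{\bar n}}\le1+\sqrt s.$$
Encoding the sign and the magnitude of this difference shows that $H(R_n(\mathbf a))\le1+\phi(1+\sqrt s)$. Lemma 2 gives $I(e;Y)\le M2^K(9+\phi(1+\sqrt s))=O(M2^K\Lambda)$.

If $s>M$, including $m=\infty$, we bound $I(e;Y)$ by the entropy of the exact tables, which is at most $M2^K\phi(\bar n)$. Here $\bar n=\kappa M\Lambda$ and $\Lambda=\log(1+M)$, so (7) follows again.

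By (7) and Lemma 1,
$$I_0\le C\,\frac{\log(2+\kappa)}\kappa+o(1).$$
Therefore $\kappa\to\infty$ implies $D^*\to0$. On any subsequence where $\kappa$ is bounded away from $0$, the last bound of Lemma 1 keeps $D^*$ away from $1$.

*Lower bounds on $D^*$.* Every subsequence has a further subsequence on which $\sigma$ is bounded or tends to infinity, so we may assume that Lemma 5 applies. Fix $\lambda_1$ and $\eta$, and suppose that $\kappa\le\lambda_1/C_1$. Put
$$r=\lceil\log(h/\lambda_1)\rceil,\qquad\lambda=h2^{-r}\in(\lambda_1/2,\lambda_1].$$
Take the model of Lemma 5. For large $N$ we have $b<r<N$. Give each neuron the window $\{1,\dots,r\}$ with its blind set removed. Since $h=\kappa M2^K\Lambda\le\lambda_12^{K+t}$, the window size $r-t$ is at most $K$.

Let each neuron use only a Poisson number of its samples, with mean $\sigma h/2$. If $m=\infty$, it draws them from its table. By Chebyshev's inequality, the probability that some neuron runs out of samples is at most $2M/(\sigma h)=o(1)$. We may therefore suppose, at a cost of $o(1)$ in (2), that each pattern of $e$ is presented to each neuron an independent Poisson number of times with mean $\sigma/2$.

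Fix the values of coordinates $b+1,\dots,r$, and call the resulting subset of the cube a *block*. Every window contains these coordinates. Let $A(z)$ count the patterns of $e$ in the block whose first $b$ bits are $z$. Given $A$, the observations in the block have exactly the distribution of the array model.

The array $A$ itself is nearly Poisson. By [13], drawing a fraction $f$ of a two-color urn without replacement is within distance $4f$ of drawing with replacement. Hence the indicators of membership in $e$, over the points of a block, are within distance $4\cdot2^{b-r}$ of independent Bernoulli variables of mean $p$. By [14], a binomial variable with parameters $l$ and $p$ is within distance $lp^2$ of a Poisson variable with the same mean. So the distribution of $A$ is within distance
$$4\cdot2^{b-r}+2^b\lambda p=o(1)$$
of that in the array model.

In both models, $A(z)$ has mean $\lambda$ and variance at most $\lambda$. By (1), the advantage of the rule differs between them by $o(1)$. Apply the rule in every block, and let $G$ be the set of patterns lying in accepted cells. The right side of (2) is then the advantage averaged over the blocks. Consequently,
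$$D^*\ge\psi(2\lambda)-\eta^{1/4}/\sqrt\lambda-o(1).\tag{8}$$

If $\kappa\to0$, take any $\lambda_1<1/2$ and $\eta=\lambda_1^6$. Then (3) and (8) give $\liminf D^*\ge1-4\lambda_1$. Since $\lambda_1$ is arbitrary, $D^*\to1$.

If $\kappa$ is bounded on a subsequence, take $\eta=20^{-4}$. Since $C_1=o(\lambda_1)$, we can choose $\lambda_1\ge2$ with $\lambda_1/C_1\ge\sup\kappa$. Then (3) and (8) give $\liminf D^*\ge1/(20\sqrt{\lambda_1})>0$ on that subsequence. Together with the upper bounds, this proves both equivalences.

*Graph wirings.* The upper bounds hold for every wiring. For the lower bounds, carry out the construction with $M'=\lfloor\beta_oN/2\rfloor$ in place of $M=N$. This changes $\kappa$ by a bounded factor.

Place the neurons of the construction at distinct vertices of $\{b+1,\dots,r\}$, and join each of them to all other vertices in its window. Every window contains all the chosen vertices. Hence each chosen vertex sees exactly its prescribed window. Every other vertex sees at most $M'+1\le r-t\le K$ coordinates for large $N$. This is a graph wiring, and (8) applies to it. $\blacksquare$

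### Proof of Theorem 2

For $\ell=\tau K$, we have, uniformly in $\tau$,
$$\binom N\ell=2^{(\mathcal H(\alpha_o\tau)+o(1))N},\qquad\binom K\ell=2^{(\alpha_o\mathcal H(\tau)+o(1))N}.\tag{9}$$

**1.** Assume $\beta_o<\beta^*$. By (9), we can choose $1\le\ell\le K$ so that, with $B=\binom K\ell$,
$$\Delta:=\frac h{\binom N\ell}+\frac h{MB}+\frac{2h^2}{MmB}+\frac h{Mm}\to0.$$
For windows of size $K$, define
$$\Gamma_n(\mathbf x,\mathbf y)=\frac1B\sum_{T\subseteq K_n,\ |T|=\ell}\chi_T(\mathbf x)\chi_T(\mathbf y),\qquad\Gamma=\frac1M\sum_n\Gamma_n.$$
Both kernels equal $1$ when $\mathbf x=\mathbf y$. For fixed $\mathbf x$ and uniform $\mathbf y$, both have mean zero. Their second moments are $1/B$ and $v=\sum_TM_T^2/(MB)^2$, respectively, where $M_T$ is the number of windows containing the $\ell$-set $T$.

If the windows are independent and uniform, $M_T$ is binomial with parameters $M$ and $B/\binom N\ell$. Taking expectations shows that some wiring has
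$$v\le\frac1{MB}+\binom N\ell^{-1}.$$
Fix this wiring. Let $\mathbf y_{nj}$ be the training patterns of neuron $n$, and put
$$S(\mathbf x)=\frac h{Mm}\sum_{n=1}^M\sum_{j=1}^m\Gamma_n(\mathbf x,\mathbf y_{nj}).$$
Each neuron computes its term from the bits in its own window. Given $e$, the mean of $S(\mathbf x)$ is $\bar S(\mathbf x)=\sum_{\mathbf y\in e}\Gamma(\mathbf x,\mathbf y)$. If $m=\infty$, we use $S=\bar S$.

For an independent uniform $X'$, the variable $\bar S(X')$ has mean zero and variance at most $hv$. Sampling adds at most $h^2/(MmB)$ to its second moment. Thus $E\,S(X')^2\le\Delta$.

For $X$ drawn from $e$, the variable $\bar S(X)-1$ is a sum of $h-1$ values drawn without replacement from $2^N-1$ values. These values add up to $-1$, and their squares add up to at most $2^Nv$. Hence $E(\bar S(X)-1)^2\le hv+p^2$.

A training pattern equals $X$ with probability $1/h$, and is otherwise uniform on the rest of the cube. So $E\,\Gamma_n(X,\mathbf y_{nj})^2\le1/h+2/B$, and sampling adds at most $h/(Mm)+2h^2/(MmB)$. Thus $E(S(X)-1)^2\le\Delta+p^2$.

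Take $G=\{\mathbf x:S(\mathbf x)>1/2\}$. Markov's inequality and (2) give $D\ge1-8\Delta-4p^2\to1$.

**2.** Assume $\beta_o>\beta^*$. By Lemma 1, it suffices to show that $I(e;Y)=o(h)$ uniformly over wirings. If $\mu_o+\gamma_o<\beta_o$, this follows from $H(Y)\le MmK$.

Suppose therefore that $\mu_o+\gamma_o\ge\beta_o$. Then $\alpha_o<\beta_o$. Otherwise all four terms defining $\beta^*$ would be at least $\beta_o$ at $\tau=1/2$, since $\mathcal H(\alpha_o/2)\ge\alpha_o$.

For every $\tau$, one of the first three terms is at most $\beta^*$. By (9), there is a $\delta>0$ such that, for large $N$, every $1\le\ell\le K$ satisfies
$$\min\left\{\binom N\ell,\ M\binom K\ell\right\}\le h2^{-\delta N}\qquad\text{or}\qquad Mm\binom K\ell\le h^22^{-\delta N}.$$
Call $\ell$ *cheap* if the first inequality holds, and *costly* otherwise.

Let $R$ list the sums $\sum_{\mathbf x\in e}\chi_T(\mathbf x)$ for all sets $T$ of cheap size that lie in some window. There are at most $Nh2^{-\delta N}$ such sets, and each sum takes at most $h+1$ values. Hence $H(R)=o(h)$. If $\gamma_o=\infty$, one of the first two terms is always at most $\beta^*$, so all sizes are cheap for a suitable $\delta$. Then $R$ determines all the tables, and we are done.

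Now let $\gamma_o<\infty$. Obtain $\tilde\nu_n$ from $\nu_n$ by deleting the Walsh terms of costly size. This table is determined by $R$, and $|\tilde\nu_n|\le1$. For nonempty $T$, the average of $\chi_T$ over $e$ has second moment at most $1/h$. Parseval's identity therefore gives
$$2^K\,E\sum_{\mathbf a}(\nu_n(\mathbf a)-\tilde\nu_n(\mathbf a))^2\le\frac1h\sum_{\ell\text{ costly}}\binom K\ell\le\frac{Nh2^{-\delta N}}{Mm}.$$

Take $Q_n=\max\{\tilde\nu_n,2^{-K-1}\}$. Wherever $\nu_n\ge2^{-K-1}$, we have $|\nu_n-Q_n|\le|\nu_n-\tilde\nu_n|$. By the Chernoff bound, a given entry of $\nu_n$ falls below $2^{-K-1}$ with probability at most $\exp(-h2^{-K}/8)$. In that event we use $|\nu_n-Q_n|\le1$. Lemma 2 yields
$$I(e;Y)\le H(R)+4Nh2^{-\delta N}+4Mm\,2^{2K}\exp(-h2^{-K}/8).$$
Since $Mm=2^{O(N)}$ and $\alpha_o<\beta_o$, the last term tends to zero. Hence $I(e;Y)=o(h)$, and $D^*\to0$. $\blacksquare$
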